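# Greedy Sampling Needs Tempering: Exact Scaling Laws for RLHF with General Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of greedy sampling in KL-regularized RLHF rests on the bound $e^\eta$ for the likelihood ratio between an optimal policy and the reference policy. For arbitrary function classes, the resulting guarantees are vacuous until the number of comparisons exceeds a power of this bound. This work asks which likelihood ratios actually occur under general preferences, and what can be learned from fewer comparisons. We characterize the equilibrium policies by a tournament score condition and determine the worst-case learning curves. With $N$ candidate models and $e^{s\eta}\log N$ comparisons, the minimax suboptimality is $\frac12(1-s)_+^2$ online and $\frac12(1-s/2)_+^2$ offline, up to an additive $O(\log\eta/\eta)$. The corresponding curves for greedy sampling are $\min\{1,2(1-s)_+\}$ and $\min\{1,\frac23(2-s)_+\}$. Hence, at every fixed accuracy, greedy sampling needs exponentially more data than necessary. Tempering the greedy policy and mixing it with the reference attains both minimax curves, without confidence bounds.

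## 1 Introduction

Reinforcement learning from human feedback (RLHF) learns a policy from pairwise comparisons. It charges $\eta^{-1}$ times the KL divergence from a reference policy $\pi_0$. When preferences need not come from a reward, the target is the Nash equilibrium (NE) of a regularized game (Munos et al., 2023; Ye et al., 2024).

Wu et al. (2025) showed that it suffices to fit a preference model and play its equilibrium, a rule they call *greedy sampling*. Their explanation is that every candidate equilibrium has a likelihood ratio to $\pi_0$ in $[e^{-\eta},e^\eta]$. For $N$ candidate models and $n$ comparisons, their offline error is of order $\eta^3e^{8\eta}\log N/n$. Wang et al. (2026) sharpened the analysis and proved an online regret of $\widetilde O(\eta e^{3\eta}\log N)$, free of the eluder dimension.

Two things remain unexplained. First, the interval $[e^{-\eta},e^\eta]$ ignores that an equilibrium is scored *against itself*, so its actions cannot all have high win rates. Second, when regularization is weak, $e^\eta$ comparisons are already out of reach. In that regime these bounds say neither what is achievable nor whether greedy sampling achieves it.

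We resolve both points. Write $n=e^{s\eta}\log N$. The worst-case suboptimality is as follows, with matching upper and lower bounds up to $O(\log\eta/\eta)$ in every entry.

| | Greedy learners | All learners |
|---|---|---|
| Online | $\min\{1,\,2(1-s)_+\}$ | $\frac12(1-s)_+^2$ |
| Offline | $\min\{1,\,\frac23(2-s)_+\}$ | $\frac12(1-s/2)_+^2$ |

> ***At any fixed accuracy, greedy sampling is exponentially wasteful, and tempering it is minimax optimal.***

The contributions are the following.

- We describe exactly which policies are regularized equilibria of some preference model (Theorem 1).
- We find the minimax curves (Theorems 2 and 4). For fixed $\varepsilon\in(0,\frac12)$, accuracy $\varepsilon$ takes $e^{\eta(1-\sqrt{2\varepsilon})}\log N$ comparisons online and $e^{2\eta(1-\sqrt{2\varepsilon})}\log N$ offline, up to factors polynomial in $\eta$. Interaction therefore buys exactly a square root.
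- We find the curves for greedy sampling (Theorems 3 and 5). Its exponential factors are $e^{\eta(1-\varepsilon/2)}$ online and $e^{\eta(2-3\varepsilon/2)}$ offline. For $s<5/4$, its offline worst case is worse than that of ignoring the data.
- For the Bradley–Terry reward objective, both minimax curves are $(1-s)_+$ (Theorem 6). The quadratic law and the square-root gain do not appear there.

## 2 Problem Formulation and Preliminaries

Contexts are drawn independently from $d_0$. The action set $\mathcal A$ is finite and $\pi_0$ has full support. Definitions and lemmas that omit the context $x$ apply to each context separately.

**Preference model.** A preference model is a function $P(a,b)\in[0,1]$ with $P(a,b)+P(b,a)=1$. Comparing $(a^1,a^2)$ returns a Bernoulli label with mean $P^*(a^1,a^2)$. The true model $P^*$ lies in a known class $\mathcal P$ with $|\mathcal P|\le N$. We write $A=P-\frac12$ and extend $A$ bilinearly to measures, so that $A(\mu,\mu)=0$.

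**Learning objective.** Let $K(\pi)=\mathrm{KL}(\pi\|\pi_0)$. The suboptimality used by Ye et al. (2024) and Wu et al. (2025) is $\Delta_{\rm GP}(\pi)=\mathbb E_x\Delta(\pi)$, where

$$
\Delta(\pi)=\max_\nu\Big\{A^*(\nu,\pi)-\frac{K(\nu)}\eta+\frac{K(\pi)}\eta\Big\}=\frac{G_\eta(\pi)}\eta,\qquad
G_\lambda(\pi):=K(\pi)+\log\sum_b\pi_0(b)e^{\lambda A^*(b,\pi)}. \tag{1}
$$

In particular, $\Delta(\pi_0)\le\frac12$.

For $\lambda\ge0$, the NE policy $\pi_{P,\lambda}$ is the unique solution of $\pi(a)\propto\pi_0(a)e^{\lambda A(a,\pi)}$ (Munos et al., 2023; Ye et al., 2024; Wu et al., 2025). Uniqueness and compactness make it continuous in $\lambda$. Taking logarithms and averaging under $\pi$ identifies the normalizing constant:

$$
\log\frac{\pi(a)}{\pi_0(a)}=K(\pi)+\lambda A(a,\pi). \tag{2}
$$

**Learners.** In round $t$, an *online* learner announces a policy $\pi_t$, observes a context, and compares any pair of actions. Its loss is the average regret $\frac1n\sum_{t\le n}\Delta_{\rm GP}(\pi_t)$.

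An *offline* learner receives $n$ comparisons with both actions drawn independently from $\pi_0$. Its loss is $\Delta_{\rm GP}$ of its output.

A learner is *greedy* if every policy it announces is $\pi_{\hat P,\eta}$ for some $\hat P\in\mathcal P$. The model $\hat P$ may be selected by any rule, including a randomized one.

We study

$$
\mathsf{Opt}_{\rm on}=\sup_{(\mathcal X,\mathcal A,d_0,\pi_0,\mathcal P)}\ \inf_{\text{online learners}}\ \max_{P^*\in\mathcal P}\ \mathbb E[\text{loss}]
$$

and its offline analogue $\mathsf{Opt}_{\rm off}$. Restricting the infimum to greedy learners defines $\mathsf{Greedy}_{\rm on}$ and $\mathsf{Greedy}_{\rm off}$.

**Notation.** Set

$$
s=\frac1\eta\log\frac n{\log N},\qquad \kappa=\frac{\log\eta}\eta,\qquad \|D\|_\mu^2=\sum_{a,b}\mu(a)\pi_0(b)D(a,b)^2 .
$$

We assume $\eta\ge2$, $s\ge0$ and $\log N\ge4\eta^2$. The upper bounds for general preferences need only $N\ge3$. Constants in $O(\cdot)$ are absolute.

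## 3 Properties of the Equilibrium Policy Class

By (2), the centered log-likelihood ratio of an equilibrium is $\eta$ times the score vector of a tournament whose players are weighted by $\pi$. The score condition of Landau (1953) and Moon (1963) then takes the following form.

**Theorem 1 (Equilibrium Policy Class).** *Let $\pi$ have full support and let $\ell=\log(\pi/\pi_0)$. Then $\pi=\pi_{P,\eta}$ for some preference model $P$ if and only if*

$$
\mathbb E_\pi[\ell\mid S]-\mathbb E_\pi[\ell\mid S^c]\le\eta/2\qquad\text{for all }\ \emptyset\ne S\subsetneq\mathcal A .
$$

*Every such policy has two further properties.*

*(a) $K(\pi)\le\log\frac{\sinh(\eta/2)}{\eta/2}\le\frac\eta2$, and the first bound is best possible over all $\mathcal A$ and $\pi_0$.*

*(b) $\pi\{a:\ell(a)>\eta(1-q/2)\}\le q$ for every $q\ge0$.*

Likelihood ratios near $e^\eta$ can thus carry only a small part of an equilibrium's mass. Identity (2) also gives each equilibrium its own likelihood-ratio bound.

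**Lemma 1 (Value Decomposition).** *Let $\hat\pi=\pi_{\hat P,\lambda}$, $D=P^*-\hat P$ and $C=e^{K(\hat\pi)+\lambda/2}$. Then*

$$
e^{G_\lambda(\hat\pi)}=\sum_b\hat\pi(b)e^{\lambda D(b,\hat\pi)},\qquad
\hat\pi(b)\max\{1,e^{\lambda D(b,\hat\pi)}\}\le C\pi_0(b), \tag{3}
$$

*and $G_\lambda(\hat\pi)\le\frac12\lambda^2C\|D\|_{\hat\pi}^2$. For $\lambda=\eta$, moreover, $C\le e^\eta/\eta$ and $\Delta(\hat\pi)\le1$.*

The learner can compute $C$ from its estimate alone. The algorithms below keep $C$ within what the sample size supports.

## 4 Tempered Greedy Sampling for Online Learning

### 4.1 Algorithm Design

Fix an estimate $\hat P$ and a budget $\tau\ge0$. At each context, consider the constraint

$$
K(\pi_{\hat P,\alpha\eta})+\alpha\eta/2\le\tau\eta .
$$

Take $\alpha=1$ if that is feasible. Otherwise take any $\alpha\in[0,1)$ that gives equality, which exists by continuity. The **tempered greedy policy** is

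$$
\mathsf T_\tau(\hat P)=\alpha\,\pi_{\hat P,\alpha\eta}+(1-\alpha)\,\pi_0 .
$$

The same number $\alpha$ scales $\eta$ and sets the mixture weight. For $\tau=0$ this policy is $\pi_0$. For $\tau\ge1$ it is the ordinary greedy policy.

Let $L_t(P)$ be the likelihood of the first $t$ labels, and let $\rho_t(P)\propto\sqrt{L_{t-1}(P)}$ on $\mathcal P$.

> **Algorithm 1: Online RLHF with tempered greedy sampling.** Set $\tau=(s-2\kappa)_+$. For $t=1,\dots,n$:
> 1. Form $\hat P_t=\mathbb E_{P\sim\rho_t}P$ and announce $\pi_t=\mathsf T_\tau(\hat P_t)$.
> 2. Observe $x_t$ and compare $a_t^1\sim\pi_t(\cdot|x_t)$ with $a_t^2\sim\pi_0(\cdot|x_t)$.

### 4.2 Theoretical Analysis

**Lemma 2 (Cost of Tempering).** *The policy $\pi=\mathsf T_\tau(\hat P)$ satisfies $\pi\le e^{\tau\eta}\pi_0$ and*

$$
\Delta(\pi)\le\tfrac12(1-\tau)_+^2+\tfrac\eta2e^{\tau\eta}\|P^*-\hat P\|_\pi^2 .
$$

**Theorem 2 (Online, All Learners).** *$\mathsf{Opt}_{\rm on}=\frac12(1-s)_+^2+O(\kappa)$. Algorithm 1 attains the upper bound.*

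**Proof sketch.** For intuition, view $\eta^{-1}\log(\pi(a)/\pi_0(a))$ as a bid that is paid whether or not the comparison is won, as in an all-pay auction (Baye et al., 1996). The data support bids up to about $\tau$. Tempering to level $\alpha<1$ costs at most $(1-\alpha)(1-\tau)-\frac12(1-\alpha)^2$, which never exceeds $\frac12(1-\tau)_+^2$.

In the lower bound, the opponent mixes a known action of price $\tau/2$ with a hidden winner of price $\tau$. Weights $\tau$ and $1-\tau$ make all of the learner's available responses equally bad. Complete proofs are in Appendices C and D.1.

**Theorem 3 (Online, Greedy Learners).** *$\mathsf{Greedy}_{\rm on}=\min\{1,2(1-s)_+\}+O(\kappa)$. The upper bound is attained by drawing $\hat P_t\sim\rho_t$, announcing $\pi_t=\pi_{\hat P_t,\eta}$, and comparing $a_t^1\sim\pi_t$ with $a_t^2\sim\pi_0$.*

**Proof sketch.** An equilibrium can put mass about $2(1-s)$ on an action of reference probability $e^{-s\eta}$. Such an action is too rare to have been tested, and it may in truth lose to the other actions in use. Theorem 1(b) shows that no more mass can be placed at such ratios. For the upper bound, we also use (2) to limit how much the remaining mass varies between draws from $\rho_t$. Complete proofs are in Appendices C and D.2.

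Both lower bounds hold for each round separately. They therefore also apply when only the final policy is scored.

## 5 Tempered Greedy Sampling for Offline Learning

### 5.1 Algorithm Design

> **Algorithm 2: Offline RLHF with tempered greedy sampling.** Compute a maximum likelihood estimate (MLE) $\hat P\in\mathcal P$. Output $\mathsf T_\tau(\hat P)$ with $\tau=(s/2-\kappa)_+$.

The budget is halved because the data must now cover the learner's action and the opponent's action simultaneously.

### 5.2 Theoretical Analysis

**Theorem 4 (Offline, All Learners).** *$\mathsf{Opt}_{\rm off}=\frac12(1-s/2)_+^2+O(\kappa)$. Algorithm 2 attains the upper bound. The lower bound holds for every rule that chooses the compared pairs without seeing labels.*

**Theorem 5 (Offline, Greedy Learners).** *$\mathsf{Greedy}_{\rm off}=\min\{1,\frac23(2-s)_+\}+O(\kappa)$. The equilibrium of the MLE, which is Algorithm 2 of Wu et al. (2025), attains the upper bound.*

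**Proof sketch.** To lose $q$, a greedy policy must be wrong about actions of total mass $q$. By Theorem 1(b), these can have likelihood ratio about $e^{\eta(1-q/2)}$ and no more. An opponent who gains $q$ can afford a ratio of $e^{\eta(1-q)}$. The error goes unseen when the product of the two ratios exceeds $e^{s\eta}$, that is, when $q<\frac23(2-s)$. Complete proofs of Theorems 4 and 5 are in Appendices C and D.

Finally, consider the Bradley–Terry (BT) model. Here $P^*(a,b)$ is the logistic function of $R^*(a)-R^*(b)$, and $R^*$ is one of $N$ known rewards with values in $[0,1]$. The loss $\Delta_{\rm BT}$ is the suboptimality in $\mathbb E_\pi R^*-K(\pi)/\eta$.

**Theorem 6 (Bradley–Terry Model).** *For the loss $\Delta_{\rm BT}$, the online and offline minimax values are both $(1-s)_++O(\kappa)$.*

## 6 Related Works

**Greedy sampling.** The closest works are Wu et al. (2025) and Wang et al. (2026). The latter prove $\Delta(\hat\pi)\le2\eta e^\eta\|D\|_{\hat\pi}^2$, and Lemma 1 refines this inequality by replacing $e^\eta$ with a computable quantity. Even with optimal estimation, their inequality is informative only for $s>1$ online and $s>2$ offline. These are the points where the curves above reach zero. Skew symmetry is also used to obtain quadratic error bounds by Lee et al. (2026) and Zhang et al. (2026), whose rates assume feature coverage and unilateral coverage, respectively.

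**Exploration and coverage.** Xie et al. (2024) and Nan et al. (2026) show that particular methods without explicit exploration can pay exponentially in $\eta$. They avoid this cost under eluder-type conditions, which we do not assume. Huang et al. (2024) show that KL regularization does not prevent overoptimization. Building on Cui and Du (2022), they also show that covering the target policy is insufficient under unregularized general preferences. Our offline instances share their idea of hiding a comparison that the opponent can exploit. Kim et al. (2026) separate on-policy from offline learning in parametric models through coverage. To our knowledge, none of these works gives accuracy-dependent exponents or the tempered mixture.

**Tournament scores.** The combinatorial content of Theorem 1 is a weighted form of Moon's theorem. See Aldous and Kolesnik (2018) for its formulation through convex order, and Kolesnik and Sanchez (2020) for a proof by convex geometry. What is new here is its application to regularized equilibria and the statistical consequences.

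## 7 Conclusion

Under general preferences, the likelihood ratios of an equilibrium obey a tournament constraint. This constraint determines how badly greedy sampling can fail when comparisons are scarce. The greedy error falls linearly in $\log n$, whereas the optimal error falls quadratically. One scalar per context, computed from the estimated game, closes the gap both online and offline.

## References

- Aldous, D. and Kolesnik, B. (2018). To stay discovered: On tournament mean score sequences and the Bradley–Terry model. arXiv:1811.06662.
- Baye, M., Kovenock, D., and de Vries, C. (1996). The all-pay auction with complete information. *Economic Theory*, 8.
- Cui, Q. and Du, S. (2022). When are offline two-player zero-sum Markov games solvable? *NeurIPS*.
- Huang, A. et al. (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.
- Kim, J., Yun, J., Lee, J. D., and Jun, K.-S. (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
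- Kolesnik, B. and Sanchez, M. (2020). The geometry of random tournaments. arXiv:2009.09322.
- Landau, H. G. (1953). On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.*, 15.
- Lee, J., Hong, M., Jun, K.-S., Yun, C., and Yun, S.-Y. (2026). Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116.
- Moon, J. W. (1963). An extension of Landau's theorem on tournaments. *Pacific J. Math.*, 13.
- Munos, R. et al. (2023). Nash learning from human feedback. arXiv:2312.00886.
- Nan, T., Li, X., Kroer, C., and Lin, T. (2026). Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382.
- Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25.
- Wang, Z., Hong, H., and Wang, H. (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
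- Wu, D., Shi, C., Yang, J., and Shen, C. (2025). Greedy sampling is provably efficient for RLHF. *NeurIPS*. arXiv:2510.24700.
- Xie, T. et al. (2024). Exploratory preference optimization. arXiv:2405.21046.
- Ye, C. et al. (2024). Online iterative reinforcement learning from human feedback with general preference model. *NeurIPS*.
- Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 34.
- Zhang, Y., Chen, C., and Jiang, N. (2026). Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738.

## Appendix A: Discussions

The curves are worst cases over reference policies and model classes, and structured classes can be much easier. The additive error $O(\kappa)$ makes them statements about weak regularization.

The online lower bound for greedy learners applies to the MLE-based Algorithm 1 of Wu et al. (2025). Its matching upper bound is proved only for the posterior sampling rule in Theorem 3, an idea going back to Thompson (1933). We do not determine whether the online MLE attains the same curve.

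The results are statistical. The algorithms assume that equilibria, the MLE and $\rho_t$ can be computed.

## Appendix B: Equilibrium Policy Class and Value Decomposition

**Proof of Theorem 1.** Put $f=(\ell-K(\pi))/\eta$, so that $\mathbb E_\pi f=0$. By (2), $\pi$ is the NE of $P$ exactly when $f=A(\cdot,\pi)$. The stated condition is equivalent to

$$
\mathbb E_\pi[f\mathbf 1_S]\le\tfrac12\pi(S)\pi(S^c)\qquad\text{for all }S. \tag{4}
$$

*Necessity.* If $f=A(\cdot,\pi)$, the pairs inside $S$ cancel. The left side of (4) is then $\sum_{a\in S,b\notin S}\pi(a)\pi(b)A(a,b)$, and $A\le\frac12$.

*Sufficiency.* The vectors $A(\cdot,\pi)$ form a compact convex set as $P$ varies. Given any $g:\mathcal A\to\mathbb R$, let $A_g(a,b)=\frac12\operatorname{sgn}(g(a)-g(b))$. Then $A_g(\cdot,\pi)$ attains equality in (4) on every superlevel set of $g$. The function $g$ is a constant plus a nonnegative combination of the indicators of those sets. Hence (4) gives $\mathbb E_\pi[gf]\le\mathbb E_\pi[gA_g(\cdot,\pi)]$. No linear functional separates $f$ from the set, so $f$ belongs to it.

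*(a)* Summing $\pi_0=\pi e^{-K(\pi)-\eta f}$ gives $e^{K(\pi)}=\mathbb E_\pi e^{-\eta f}$. Partition $[-\frac12,\frac12]$ into intervals of lengths $\pi(a)$, in increasing order of $f(a)$. Let $U$ be uniform on $[-\frac12,\frac12]$, and let $a$ be the action whose interval contains $U$.

Every superlevel set $S$ of $f$ has $\mathbb E[U\mathbf 1_S]=\frac12\pi(S)\pi(S^c)$. By (4), $\mathbb E[h(f)(U-f)]\ge0$ for every nondecreasing $h$. Take $\phi(z)=e^{-\eta z}$ and $h=\phi'$. The tangent inequality for $\phi$ yields

$$
\mathbb E\phi(f)\le\mathbb E\phi(U)=\frac{\sinh(\eta/2)}{\eta/2}\le e^{\eta/2}.
$$

For sharpness, take a deterministic total order on $L$ actions, let $\pi$ be uniform, and set $\pi_0\propto\pi e^{-\eta A(\cdot,\pi)}$. Then $f$ converges in law to $U$ as $L\to\infty$.

*(b)* Suppose that $S=\{\ell>\eta(1-q/2)\}$ is nonempty. Since $K(\pi)\le\eta/2$, we have $f>(1-q)/2$ on $S$. By (4), the mean of $f$ on $S$ is at most $(1-\pi(S))/2$. Hence $\pi(S)<q$. ∎

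**Proof of Lemma 1.** Identity (2) for $\hat P$ gives $\hat\pi\le C\pi_0$ and

$$
\hat\pi(b)e^{\lambda D(b,\hat\pi)}=\pi_0(b)e^{K(\hat\pi)+\lambda A^*(b,\hat\pi)} .
$$

This proves (3). Next use $\log z\le z-1$, the identity $D(\hat\pi,\hat\pi)=0$, and $e^z-1-z\le\frac12z^2\max\{1,e^z\}$. They give

$$
G_\lambda(\hat\pi)\le\tfrac12\lambda^2C\sum_b\pi_0(b)D(b,\hat\pi)^2\le\tfrac12\lambda^2C\|D\|_{\hat\pi}^2 .
$$

For $\lambda=\eta$, Theorem 1(a) gives $C\le e^\eta/\eta$. Since $D\le1$, (3) gives $\Delta(\hat\pi)\le1$. ∎

**Proof of Lemma 2.** Let $\hat\pi=\pi_{\hat P,\alpha\eta}$. The choice of $\alpha$ ensures $C\le e^{\tau\eta}$ in Lemma 1, so $\pi\le e^{\tau\eta}\pi_0$. We have $A^*(b,\pi)\le\alpha A^*(b,\hat\pi)+(1-\alpha)/2$, and convexity gives $K(\pi)\le\alpha K(\hat\pi)$. Therefore

$$
G_\eta(\pi)\le G_{\alpha\eta}(\hat\pi)+(1-\alpha)\big(\eta/2-K(\hat\pi)\big).
$$

By Lemma 1 and $\alpha\hat\pi\le\pi$, the first term is at most $\frac12\eta^2e^{\tau\eta}\|D\|_\pi^2$. The second term vanishes if $\alpha=1$. Otherwise $K(\hat\pi)=\eta(\tau-\alpha/2)$, and it equals

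$$
\eta\big[(1-\alpha)(1-\tau)-\tfrac12(1-\alpha)^2\big]\le\tfrac\eta2(1-\tau)_+^2 .
$$

Dividing by $\eta$ completes the proof. ∎

**Lemma 3 (Truncation).** *Let $\hat\pi=\pi_{\hat P,\eta}$ and $D=P^*-\hat P$. For a nonnegative measure $\mu$ and $\theta\in\mathbb R$, put $r=\hat\pi\{a:\hat\pi(a)>e^{\eta\theta}\mu(a)\}$. Then*

$$
e^{\eta\Delta(\hat\pi)}\le e^{\eta r+1}+\eta e^{\eta(1+\theta)}\|D\|_\mu^2 .
$$

**Proof.** Separating the set of mass $r$ and applying Cauchy–Schwarz to the rest gives

$$
D(b,\hat\pi)\le r+\Big(e^{\eta\theta}\sum_a\mu(a)D(a,b)^2\Big)^{1/2}.
$$

By Markov's inequality, the square root exceeds $1/\eta$ on a set of $\pi_0$-mass at most $\eta^2e^{\eta\theta}\|D\|_\mu^2$. On that set, bound each summand in (3) by $e^\eta\pi_0(b)/\eta$. The other summands total at most $e^{\eta r+1}$. ∎

## Appendix C: Proofs of the Upper Bounds

The next lemma is the standard square-root likelihood argument (see Zhang, 2006).

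**Lemma 4 (Estimation).** *(i) The offline MLE satisfies $\mathbb E\,\mathbb E_x\|P^*-\hat P\|_{\pi_0}^2\le4e^{-s\eta}$.*

*(ii) Suppose that, given the past data and the context, $(a_t^1,a_t^2)\sim\mu_t\otimes\pi_0$. Then*

$$
\frac1n\sum_{t\le n}\mathbb E\,\mathbb E_x\mathbb E_{P\sim\rho_t}\|P^*-P\|_{\mu_t}^2\le2e^{-s\eta}.
$$

**Proof.** Both parts use $\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le1-\frac12(p-p')^2$.

(i) Markov's inequality for $\sqrt{L_n(P)/L_n(P^*)}$ gives

$$
\Pr\big(L_n(P)\ge L_n(P^*)\big)\le\exp\big(-\tfrac n2\mathbb E_x\|P^*-P\|_{\pi_0}^2\big).
$$

The squared error of the MLE thus exceeds $z$ with probability at most $\min\{1,Ne^{-nz/2}\}$. Its mean is at most $2(1+\log N)/n\le4e^{-s\eta}$.

(ii) Let $Z_t=\sum_P\sqrt{L_t(P)/L_t(P^*)}$, so that $Z_0\le N$ and $Z_n\ge1$. Given the past, Jensen's inequality shows that

$$
\mathbb E\log(Z_t/Z_{t-1})\le-\tfrac12\mathbb E_x\mathbb E_{P\sim\rho_t}\|P^*-P\|_{\mu_t}^2 .
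$$

Take expectations and sum over $t$. ∎

**Upper bounds in Theorems 2 and 4.** If $\tau=0$, the policy is $\pi_0$ and the loss is at most $\frac12=\frac12(1-\tau)^2$. Let $\tau>0$.

Online, Lemma 2, Jensen's inequality and Lemma 4(ii) bound the expected loss by

$$
\tfrac12(1-\tau)_+^2+\eta e^{(\tau-s)\eta}=\tfrac12(1-\tau)_+^2+1/\eta .
$$

Offline, $\|D\|_\pi^2\le e^{\tau\eta}\|D\|_{\pi_0}^2$. Lemmas 2 and 4(i) then bound it by

$$
\tfrac12(1-\tau)_+^2+2\eta e^{(2\tau-s)\eta}=\tfrac12(1-\tau)_+^2+2/\eta .
$$

The claims follow because $z\mapsto\frac12(1-z)_+^2$ is 1-Lipschitz on $[0,\infty)$. ∎

**Upper bound in Theorem 5.** Let $q=\frac23(2-s)_+$. Apply Lemma 3 with $\mu=\pi_0$ and $\theta=1-q/2$. Theorem 1(b) gives $r\le q$, so Lemma 4(i) yields

$$
\mathbb E\,\mathbb E_xe^{\eta\Delta(\hat\pi)}\le e^{\eta q+1}+4\eta e^{\eta(2-q/2-s)}\le(e+4\eta)e^{\eta q}.
$$

By Jensen's inequality, the expected loss is at most $q+O(\kappa)$. It is also at most 1 by Lemma 1. ∎

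The online greedy bound needs one more lemma.

**Lemma 5 (Random Equilibria).** *Let $\hat P$ be a random model with finitely many values. Put $\hat\pi=\pi_{\hat P,\eta}$, $\bar\pi=\mathbb E\hat\pi$ and $D=P^*-\hat P$. For every $\gamma\ge0$,*

$$
\mathbb E\Delta(\hat\pi)\le2\gamma+7/\eta+2\eta^5e^{\eta(1-\gamma)}\,\mathbb E\|D\|_{\bar\pi}^2 .
$$

**Proof.** Write $\ell=\log(\hat\pi/\pi_0)$ and $K=K(\hat\pi)$. Split $\hat\pi=v+\omega$, where $v$ is the restriction of $\hat\pi$ to $\{\ell>\eta(1-\gamma)\}$. Let $q$ be the mass of $v$. By Theorem 1(b), $q\le2\gamma$.

In Steps 1–3, assume that all values of $q$ lie in an interval of length $1/\eta$. Define $\bar q=\mathbb Eq$, $\bar\omega=\mathbb E\omega$, $\gamma'=\gamma+1/\eta$, and

$$
I=\sum_a\Big(\omega\log\frac\omega{\bar\omega}-\omega+\bar\omega\Big)(a),\qquad
\zeta=\Big(e^{\eta(1-\gamma)}\,\mathbb E\|D\|_{\bar\omega}^2\Big)^{1/2}.
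$$

Each summand of $I$ is nonnegative.

*Step 1: bounding $\mathbb EI$.* Since $\omega=\hat\pi$ on the support of $\omega$,

$$
\mathbb EI=\mathbb E\langle\omega-\bar\omega,\ell\rangle-\mathbb E\sum_a\bar\omega\log\frac{\bar\omega}{\hat\pi}\le\mathbb E\langle\omega-\bar\omega,\ell\rangle+\bar q .
$$

The inequality uses $y\log(y/z)\ge y-z$. From the definition of $v$ and from (2),

$$
\begin{aligned}
\langle\omega,\ell\rangle&=K-\langle v,\ell\rangle\le K-\eta q(1-\gamma),\\
\langle\bar\omega,\ell\rangle&=(1-\bar q)K+\eta\hat A(\bar\omega,v)+\eta\hat A(\bar\omega,\omega)\\
&\ge(1-\bar q)K-\tfrac\eta2q(1-\bar q)+\eta A^*(\bar\omega,\omega)-\eta D(\bar\omega,\omega).
\end{aligned}
$$

Skew symmetry gives $\mathbb EA^*(\bar\omega,\omega)=A^*(\bar\omega,\bar\omega)=0$. Cauchy–Schwarz and $\omega\le e^{\eta(1-\gamma)}\pi_0$ give $\mathbb ED(\bar\omega,\omega)\le\zeta$. Using $K\le\eta/2$, we obtain

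$$
\mathbb EI/\eta\le\bar q(\gamma'-\bar q/2)+\zeta. \tag{5}
$$

*Step 2: applying Lemma 3.* Let

$$
g=\frac{q+\gamma'}2+\sqrt{\frac{(q-\gamma')^2}4+\frac I\eta},\qquad\theta=g-\gamma .
$$

Then $g\ge\max\{q,\gamma'\}$ and $(g-q)(g-\gamma')=I/\eta$. On $F=\{\omega>e^{\eta\theta}\bar\omega\}$, each summand of $I$ is at least $(\eta\theta-1)\omega=\eta(g-\gamma')\omega$. Hence $\omega(F)\le g-q$. This also holds when $I=0$, since $F$ is then empty.

Lemma 3 therefore applies with $\mu=\bar\omega$ and $r\le q+\omega(F)\le g$. It gives

$$
e^{\eta\Delta(\hat\pi)}\le e^{\eta g}\big(e+\eta e^{\eta(1-\gamma)}\|D\|_{\bar\omega}^2\big).
$$

Since $\log(e+z)\le1+z$, we have $\mathbb E\Delta(\hat\pi)\le\mathbb Eg+1/\eta+\zeta^2$.

*Step 3: bounding $\mathbb Eg$.* Put $h=\bar q-\gamma'$, so that $|h|\le\gamma'$. Jensen's inequality, (5) and $\operatorname{Var}(q)\le\eta^{-2}$ give

$$
\mathbb Eg\le\gamma'+\frac h2+\sqrt{\frac{2\gamma'^2-h^2}4+\frac1{4\eta^2}+\zeta}\ \le\ 2\gamma'+\frac1{2\eta}+\sqrt\zeta .
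$$

The last step uses $(2\gamma'^2-h^2)/4\le(\gamma'-h/2)^2$. Since $\sqrt\zeta\le1/\eta+\eta^3\zeta^2$,

$$
\mathbb E\Delta(\hat\pi)\le2\gamma+5/\eta+2\eta^3\zeta^2. \tag{6}
$$

*Step 4: removing the assumption.* Condition on $\lfloor\eta q\rfloor$, which has at most $\eta+1$ values. Since $\Delta(\hat\pi)\le1$, the values of probability below $\eta^{-2}$ contribute at most $2/\eta$. For every other value, (6) holds conditionally, and the conditional mean $\bar\omega$ is at most $\eta^2\bar\pi$. Averaging over these values proves the lemma. ∎

**Upper bound in Theorem 3.** Given the past data and the context, $a_t^1$ has law $\bar\pi_t=\mathbb E_{P\sim\rho_t}\pi_{P,\eta}$. Apply Lemma 5 in each round and context, with $\gamma=(1-s)_++6\kappa$. Lemma 4(ii) with $\mu_t=\bar\pi_t$ then bounds the expected loss by $2\gamma+11/\eta$. It is also at most 1. ∎

## Appendix D: Proofs of the Lower Bounds

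We may assume that $\eta$ exceeds a large absolute constant, since otherwise $O(\kappa)$ absorbs the claims. All models below are *rankings*: a higher action wins with probability 1, and tied actions win with probability $\frac12$.

**Product construction.** Let $\mathcal P_0$ be a single-context class of size at most $e^{4\eta^2}$. Use $d=\lfloor\log N/(4\eta^2)\rfloor$ equally likely contexts and the class $\mathcal P=\mathcal P_0^d$, which has size at most $N$. Draw the true model uniformly from $\mathcal P$. The expected number of visits to each context is

$$
m=n/d\le8\eta^2e^{s\eta}.
$$

It suffices to bound the expected loss from below at one fixed context and in one fixed round.

**Null runs.** Replace the true model at that context by a *null model*, keeping all other randomness unchanged. The true run and the null run agree until a pair is compared there on which the two models differ.

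Suppose the true model is indexed by a uniform choice $i$ among $H$ actions. Suppose also that it differs from a common null model only on pairs containing $i$. The null run is independent of $i$, so the runs separate with probability at most $2m/H$. Every distribution $\mu$ on actions produced by the learner therefore satisfies

$$
\mathbb E\mu(i)\le(2m+1)/H. \tag{7}
$$

### D.1 All Learners (Theorems 2 and 4)

Online, take $\tau=s+4\kappa$ and $M=1$. Offline, take $\tau=s/2+4\kappa$ and $M=\lceil\eta\rceil$. If $\tau>1$, there is nothing to prove.

Let $H=\lceil e^{\tau\eta}\rceil\ge M$ and $\mathcal A=[H]\cup\{c\}$. Put $\pi_0(c)=\frac12e^{-\tau\eta/2}$ and spread the remaining mass evenly. Then $\frac14e^{-\tau\eta}\le\pi_0(j)\le e^{-\tau\eta}$ for $j\in[H]$. For a set $B\subset[H]$ of size $M$ and an element $i\in B$, define the ranking

$$
i\ \succ\ B\setminus\{i\}\ \succ\ c\ \succ\ [H]\setminus B .
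$$

There are at most $H^M\le e^{4\eta^2}$ such models.

For any policy $\mu$, put $y=\mu(B)+\mu(c)/2$. Choose the opponent $\nu=\tau\delta_c+(1-\tau)\delta_i$. Since $A^*(c,\mu)=\frac12-y$ and $A^*(i,\mu)=\frac12(1-\mu(i))$,

$$
A^*(\nu,\mu)\ge\tfrac12-\tau y-\tfrac12\mu(i).
$$

The bounds on $\pi_0$ give $K(\nu)\le\eta(\tau-\tau^2/2)+\log4$. Apply the variational inequality $K(\mu)\ge\mathbb E_\mu g-\log\mathbb E_{\pi_0}e^g$ to $g=\tau\eta(\mathbf 1_B+\frac12\mathbf 1_c)$. It gives

$$
K(\mu)\ge\tau\eta y-\log(M+2).
$$

Substituting these three bounds into (1), the terms in $y$ cancel:

$$
\Delta(\mu)\ge\tfrac12(1-\tau)^2-\tfrac12\mu(i)-\frac{\log(4M+8)}\eta .
$$

It remains to show that $\mathbb E\mu(i)=O(1/\eta)$.

*Online.* Use the null ranking $c\succ[H]$. Then (7) gives $\mathbb E\mu(i)\le17/\eta^2$.

*Offline.* Given $B$, use the null ranking $B\succ c\succ[H]\setminus B$. Conditionally on $B$, the null run is independent of $i$. The two models differ only on pairs of distinct elements of $B$. Pairs chosen without seeing labels are independent of $B$, so such a pair is compared with probability at most $mM^2/H^2\le32/\eta^4$. Hence $\mathbb E\mu(i)\le1/M+32/\eta^4$. ∎

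### D.2 Greedy Learners (Theorems 3 and 5)

Both instances contain candidates $u_1,\dots,u_M$ and an action $b$. We specify a ranking $P_1$ and a positive distribution $\pi^1$, and define

$$
\pi_0\propto\pi^1e^{-\eta A_1(\cdot,\pi^1)} .
$$

This makes $\pi^1$ the NE of $P_1$. In both instances, the following hold.

- The only candidate that beats $b$ is $u_1$. The other candidates are tied with each other and lose to $b$.
- $\pi^1(u_1)=q$ and $\pi^1(b)=1/\eta$.
- The other candidates evenly share a mass $w\in(0,1/\eta)$, chosen so that $\pi_0$ is constant on all candidates.

Exchanging $u_1$ and $u_i$ then preserves $\pi_0$ and produces a model $P_i$ with NE $\pi^i$. Let $\mathcal P_0=\{P_1,\dots,P_M\}$.

Suppose the truth is $P_i$ and the learner announces $\pi^j$ with $j\ne i$. For $D=P_i-P_j$, the only nonzero entries of $D(b,\cdot)$ are $D(b,u_j)=1$ and $D(b,u_i)=-1$. Thus $D(b,\pi^j)\ge q-1/\eta$. Keeping only the summand $b$ in (3) gives

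$$
\Delta(\pi^j)\ge q-\kappa-1/\eta .
$$

It remains to construct the instances and to show that $\Pr(j=i)=O(1/\eta)$.

**Online.** Let $q=\min\{1,2(1-s)\}-10\kappa$, which we may assume is positive. Let $M=1+\lfloor e^{\eta(1-q/2)}/(2\eta)\rfloor\le e^\eta$, and take

$$
P_1:\quad u_1\succ c\succ b\succ\{u_2,\dots,u_M\}.
$$

The action $c$ receives the remaining mass, which is positive. The scores of $u_1$ and $u_2$ against $\pi^1$ are $(1-q)/2$ and $-(1-w)/2$. The condition on $w$ is therefore

$$
w=(M-1)\,q\,e^{-\eta(1-(q+w)/2)} .
$$

The right side is positive at $w=0$ and at most $\sqrt e/(2\eta)<1/\eta$ at $w=1/\eta$. So a solution exists in $(0,1/\eta)$.

Each $P_i$ differs from the null ranking $c\succ b\succ\{u_1,\dots,u_M\}$ only on pairs containing $u_i$. Since $1-q/2\ge s+5\kappa$, we have $M\ge\frac12\eta^4e^{s\eta}$. By (7), $\Pr(j=i)\le34/\eta^2$.

**Offline.** Let $q=\min\{1,\frac23(2-s)\}-4\kappa$, which we may assume is at least $4\kappa$. Let $M=\lceil\eta\rceil$, and take

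$$
P_1:\quad u_1\succ b\succ\{u_2,\dots,u_M\}\succ c\succ z .
$$

Put $\pi^1(z)=1/\eta$ and give $c$ the remaining mass, which is positive. The scores of $u_1$ and $u_2$ differ by $(q+w)/2+1/\eta$. The condition on $w$ is therefore

$$
w=(M-1)\,q\,e^{-\eta(q+w)/2-1}.
$$

Since $q\ge4\kappa$, the right side lies in $(0,1/\eta)$ for all $w\ge0$. So a solution exists in that interval.

The scores of $z$, $u_1$ and $b$ are $-\frac12+\frac1{2\eta}$, $\frac{1-q}2$ and $\frac12-q-\frac1{2\eta}$, respectively. Identity (2) at $z$, together with $\pi_0(z)\le1$, gives $e^{K(\pi^1)}\ge e^{(\eta-1)/2}/\eta$. Identity (2) at $u_1$ and $b$ then gives

$$
\pi_0(u_i)\le\sqrt e\,\eta\,e^{-\eta(1-q/2)},\qquad\pi_0(b)\le e^{1-\eta(1-q)} .
$$

The model $P_i$ differs from the null ranking $b\succ\{u_1,\dots,u_M\}\succ c\succ z$ only when $u_i$ meets $b$ or another candidate. Under reference sampling, this happens with probability at most

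$$
2m\,\pi_0(u_i)\big(\pi_0(b)+M\pi_0(u_i)\big)=O(\eta^5)\,e^{\eta(s-2+3q/2)}=O(1/\eta),
$$

because $s-2+3q/2\le-6\kappa$. The null run is independent of $i$. Hence $\Pr(j=i)\le1/M+O(1/\eta)$. ∎

## Appendix E: The Bradley–Terry Model

**Proof of Theorem 6.** *Upper bound.* Let $\tau=\min\{1,(s-2\kappa)_+\}$ and $\lambda=\tau\eta$. From the offline MLE $\hat R$, form $\hat\pi\propto\pi_0e^{\lambda\hat R}$. Write $\pi^*_\lambda\propto\pi_0e^{\lambda R^*}$. Since $\log(\pi^*_\lambda/\pi^*_\eta)\le\eta-\lambda$, at each context

$$
\eta\Delta_{\rm BT}(\hat\pi)=\mathrm{KL}(\hat\pi\|\pi^*_\eta)\le\eta-\lambda+\mathrm{KL}(\hat\pi\|\pi^*_\lambda).
$$

By Taylor's theorem for the log-partition function, the last term equals $\frac12\lambda^2\operatorname{Var}_{\pi'}(\hat R-R^*)$ for an intermediate Gibbs policy $\pi'\le e^\lambda\pi_0$. The logistic function has slope at least $1/6$ on $[-1,1]$, so

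$$
\operatorname{Var}_{\pi'}(\hat R-R^*)\le e^\lambda\operatorname{Var}_{\pi_0}(\hat R-R^*)\le18e^\lambda\|P^*-\hat P\|_{\pi_0}^2 .
$$

Lemma 4(i) bounds the expected loss by $1-\tau+36/\eta$.

Online, announce $\pi_0$ and compare reference pairs for $\lceil n/\eta\rceil$ rounds, then use the offline rule. This adds $O(1/\eta)$ to the loss and reduces $s$ by at most $\kappa$.

*Lower bound.* Let $\tau=s+4\kappa$, which we may assume is at most 1. Let $\pi_0$ be uniform on $H=\lceil e^{\tau\eta}\rceil$ actions, and let $R_i=\mathbf 1_{\{i\}}$. Comparing a policy $\mu$ with $\delta_i$ gives

$$
\Delta_{\rm BT}(\mu)\ge1-\frac{\log H}\eta-\mu(i).
$$

Use the product construction of Appendix D with the null reward $0$. By (7), the expected loss is at least $1-s-O(\kappa)$, both online and offline. ∎
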